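# Learning to Price against a Budget and ROI Constrained Buyer: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ad platform (seller) repeatedly posts prices to an advertiser (buyer) who maximizes value under a budget constraint and a return-on-investment (ROI) constraint. Golrezaei, Jaillet, Liang and Mirrokni proved that the seller's revenue is bell-shaped in the price, and that an episodic binary search has low regret against every buyer who approximately best responds. Their proof starts by solving the buyer's linear program. We give a short proof of both results that never solves it. The revenue at price $d$ equals $\min\{d,\rho,U(d)/\gamma\}$, where $\rho$ is the budget rate, $\gamma$ is the target ROI and $U(d)$ is the buyer's optimal value. Since $U$ is nonincreasing, this identity yields the bell shape and justifies each step of the search. The proof is self-contained and gives the original regret bound for the original algorithm, under a weaker assumption.

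**Key words:** posted prices, autobidding, return-on-investment, liquid welfare, regret

## 1. Introduction

Advertisers in online markets commonly buy impressions through algorithms that maximize value subject to two financial limits. A budget caps total spend, and an ROI target requires a minimum value per unit of spend. The platform that sets prices knows neither limit and sees only which offers are accepted.

Golrezaei, Jaillet, Liang and Mirrokni (2021), henceforth GJLM, showed that this feedback suffices. Their main theorem (GJLM, Theorem 4.1) bounds the regret of a binary search over $M$ prices, with logarithmic dependence on $M$. It rests on a structural result (GJLM, Theorem 3.3): as the price grows, revenue rises, may stay flat at the budget rate, and then falls. Both results are derived from an explicit description of the buyer's best response. This paper takes up the following question:

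*Can the seller's guarantee be proved without working out which impressions the buyer purchases?*

It can, because the buyer's spend at a given price is determined by her optimal value, and that value can only fall when the price rises.

**Main contributions.** We reprove both theorems from the identity

$$\mathsf{rev}(d)=\min\{d,\ \rho,\ U(d)/\gamma\}.$$

Its three terms are increasing, constant and nonincreasing in $d$, so revenue is weakly unimodal. Binary search also requires that there be no flat stretch below the peak. On such a stretch, two different prices would share a nonzero best response and yet yield the same revenue, which is impossible. The table shows what this argument replaces.

| Step | Proof in GJLM | Proof here |
|---|---|---|
| Buyer's best response | Two fractional knapsack problems, combined by an ordering lemma for threshold vectors (Appendices C.1, C.4) | Not needed |
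| Seller's benchmark | Strong duality and the threshold strategy (Appendix C.2) | Averaging over periods |
| Bell shape | A perturbation argument and comparison of threshold vectors across prices (Appendix C.3) | The same perturbation and monotonicity of $U$ |
| Correctness of the search | Induction with cases on the binding constraint (Appendix D.1) | Induction with one comparison rule |

Of the nondegeneracy conditions in GJLM we keep only one, in weak form. The last additive term of their regret bound also turns out to be unnecessary.

### 1.1. Literature review

**Selling to budget and ROI constrained buyers.** The model, the algorithm, the notion of an adaptive buyer and the two theorems are due to GJLM. A conference version appeared in 2023; our references use the arXiv numbering. We know of no other proof of these theorems. We reuse three ingredients of theirs: a buyer with two slack constraints buys everything (their Fact 1), estimates within half the smallest revenue gap preserve comparisons, and regret splits into exploration, exploitation and a failure event. In other models, Deng and Zhang (2021) and Liu et al. (2026) give low-regret mechanisms for value-maximizing buyers.

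**Revenue and liquid welfare.** The quantity $\min\{\rho,U(d)/\gamma\}$ is the buyer's liquid welfare, introduced by Dobzinski and Paes Leme (2014) and adapted to autobidding by Aggarwal et al. (2019). It is well known that revenue equals liquid welfare when a constraint binds, and that a value maximizer typically has a binding constraint unless she has nothing more to buy. See Aggarwal et al. (2024, Section 2.2) and, for budgets, Aggarwal et al. (2023, Claim 1). Our identity is the posted-price form of this principle. Our contribution is to show that the principle, together with monotonicity of $U$, replaces the structural analysis in GJLM.

**Searching unimodal functions.** Locating a peak by comparisons goes back at least to Kiefer (1953), and Yu and Mannor (2011) study a bandit version. Our analysis of the search is the standard interval-elimination argument.

## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$.

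**Model setup.** The seller has a price set $\mathcal D=\{D_1,\dots,D_M\}$ with $1\ge D_1>\dots>D_M>0$. In period $t\in[T]$ she posts a price $d_t\in\mathcal D$. The buyer sees her value $v_t$ and accepts ($z_t=1$) or declines ($z_t=0$). The seller observes only $z_t$. Values are independent across periods, with $\mathbb P(v_t=V_n)=g_n>0$ on the support $1\ge V_1>\dots>V_N>0$.

**The constrained buyer.** The buyer has a target ROI $\gamma\ge1$ and a budget rate $\rho\in(0,1)$. If the price is $d$ throughout, her hindsight problem is

$$\max_{z}\ \sum_{t\in[T]}\mathbb E[v_tz_t]\quad\text{s.t.}\quad \sum_{t\in[T]}\mathbb E[(v_t-\gamma d)z_t]\ge0,\qquad d\sum_{t\in[T]}\mathbb E[z_t]\le\rho T. \tag{1}$$

In this problem each $z_t\in[0,1]$ may depend on all the values. Let $z^*(d)$ be an optimal solution.

**Seller's regret.** The seller competes with the best fixed price against a buyer who solves (1):

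$$\mathrm{Reg}_{\rm sell}=\max_{d\in\mathcal D}\ d\sum_{t\in[T]}\mathbb E[z_t^*(d)]-\sum_{t\in[T]}\mathbb E[d_tz_t]. \tag{2}$$

## 3. Seller's Revenue and Regret

We first express the benchmark in (2) through a one-period revenue function, and then describe the shape of that function. The proofs are in Appendix A.

### 3.1. An identity for the benchmark revenue

For $x\in[0,1]^N$, interpret $x_n$ as the probability of accepting at value $V_n$. The sale probability and the expected acquired value are

$$s(x)=\sum_{n\in[N]}g_nx_n,\qquad w(x)=\sum_{n\in[N]}g_nV_nx_n.$$

The buyer's one-period problem, with both constraints written as bounds on spend, is

$$U(d)=\max\big\{w(x):\ x\in[0,1]^N,\ \ d\,s(x)\le\rho,\ \ d\,s(x)\le w(x)/\gamma\big\}. \tag{3}$$

The feasible set is compact and contains $0$, so a maximizer exists. Any maximizer is called a *best response* to $d$.

**Lemma 3.1 (Revenue identity).** *All best responses $x$ to a price $d$ yield the same revenue $\mathsf{rev}(d):=d\,s(x)$, namely*

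$$\mathsf{rev}(d)=\min\{d,\ \rho,\ U(d)/\gamma\}. \tag{4}$$

GJLM define revenue through an optimal solution of (3), so $\mathsf{rev}$ is their revenue function.

**Proposition 3.2.** *Every optimal solution of (1) satisfies $d\sum_t\mathbb E[z_t^*(d)]=T\,\mathsf{rev}(d)$. Hence*

$$\mathrm{Reg}_{\rm sell}=T\max_{d\in\mathcal D}\mathsf{rev}(d)-\sum_{t\in[T]}\mathbb E[d_tz_t].$$

### 3.2. Structure of the benchmark revenue

We need the buyer to purchase something at every price.

**Assumption 3.1.** $\gamma D_1\le V_1$.

This follows from Assumption 3.1 of GJLM, which requires $V_N<\gamma d<V_1$ and $\sum_n g_n(V_n-\gamma d)\ne0$ for all $d\in\mathcal D$, as well as $D_M<\rho<D_1$.

At a best response, the budget constraint has slack $\rho-\mathsf{rev}(d)$ and the ROI constraint has slack $U(d)/\gamma-\mathsf{rev}(d)$. The price categories of GJLM therefore take the following form.

**Definition 3.1.** A price $d$ is

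- *non-binding* if $\mathsf{rev}(d)<\min\{\rho,U(d)/\gamma\}$;
- *budget binding* if $\mathsf{rev}(d)=\rho<U(d)/\gamma$;
- *ROI binding* if $\mathsf{rev}(d)=U(d)/\gamma$.

**Theorem 3.3 (Bell shape).** *Under Assumption 3.1, the following hold for any prices $a<b$ in $\mathcal D$.*

1. *If $a$ and $b$ are non-binding, then $\mathsf{rev}(a)<\mathsf{rev}(b)$.*
2. *If $a$ is budget binding, then $b$ is budget binding or ROI binding.*
3. *If $a$ is ROI binding, then so is $b$, and $\mathsf{rev}(a)>\mathsf{rev}(b)$.*

The search uses only the next consequence, which says that no price beyond the loser of a comparison beats that loser. Both parts allow ties, since noise can break a tie either way.

**Corollary 3.4 (Comparison rule).** *Under Assumption 3.1, let $a<b$ be prices in $\mathcal D$.*

*(i) If $\mathsf{rev}(a)\ge\mathsf{rev}(b)$, then $\mathsf{rev}(d)\le\mathsf{rev}(b)$ for every price $d\ge b$.*

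*(ii) If $\mathsf{rev}(a)\le\mathsf{rev}(b)$, then $\mathsf{rev}(d)\le\mathsf{rev}(a)$ for every price $d\le a$.*

## 4. Pricing against an Adaptive Buyer

We now restate the algorithm of GJLM. To *test* an index $m$ is to post $D_m$ for $E$ consecutive periods and record the average revenue $\hat r_m$. These periods form an exploration episode. An index that already has a record is not tested again. Ties in $\arg\max$ are broken arbitrarily.

**Algorithm 1 (Episodic binary search, GJLM).** Input: episode length $E$.

1. Test $1$ and $M$. Set $m^*\leftarrow\arg\max_{m\in\{1,M\}}\hat r_m$, $L\leftarrow1$ and $R\leftarrow M$.
2. While $L<R$:
   - Set $k\leftarrow\lfloor(L+R)/2\rfloor$, and test $k$ and $k+1$.
   - If $\hat r_k<\hat r_{k+1}$, set $m^*\leftarrow\arg\max_{m\in\{m^*,k+1\}}\hat r_m$ and $L\leftarrow k+1$.
   - Otherwise, set $m^*\leftarrow\arg\max_{m\in\{m^*,k\}}\hat r_m$ and $R\leftarrow k-1$.
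3. Post $D_{m^*}$ in all remaining periods, which form the exploitation episode.

### 4.1. Regret analysis

Let $\mathcal E_h$ be the set of periods in the $h$-th episode, whether exploration or exploitation.

**Definition 4.1 ($\xi$-adaptive buyer, GJLM).** Let $\xi\in(0,1]$. A buyer is *$\xi$-adaptive* if there is an increasing function $\phi:\mathbb R_+\to\mathbb R_+$, with $\phi(y)=O(y^{1-\xi})$, such that the following holds for each $h$. With probability at least $1-1/T$, the $h$-th episode, if it takes place, satisfies

$$\Big|\sum_{t\in\mathcal E_h}\big(d_tz_t-\mathsf{rev}(d_t)\big)\Big|\le\phi(|\mathcal E_h|). \tag{5}$$

Put $H=\lfloor\log_2M\rfloor+1$. Let $G$ be the smallest positive difference between two values of $\mathsf{rev}$ on $\mathcal D$, with $G=1$ if all these values agree.

**Theorem 4.1 (Seller's regret).** *Let Assumption 3.1 hold, and let the seller run Algorithm 1 against a $\xi$-adaptive buyer. If $2HE<T$ and $\phi(E)/E<G/2$, then*

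$$\mathrm{Reg}_{\rm sell}\le\rho\,(2HE+2H+1)+\phi(T). \tag{6}$$

*In particular, fix $\epsilon\in(0,\xi)$ and take $E=\lceil T^{1-\xi+\epsilon}\rceil$. Then, for all sufficiently large $T$,*

$$\mathrm{Reg}_{\rm sell}\le2\big(\lfloor\log_2M\rfloor+1\big)\,T^{1-\xi+\epsilon}+\phi(T). \tag{7}$$

The proof is in Appendix B. The bound in GJLM's Theorem 4.1 is the right side of (7) plus $H^2/2$, so their theorem follows with its stated constants. The ceiling only makes the episode length an integer.

## 5. Additional Discussions

**Threshold strategies.** Our proofs do not use the form of the best response (GJLM, Lemma 3.1), but that form is easy to recover. Suppose a feasible $x$ has $x_i<1$ and $x_j>0$ with $i<j$. For small $\delta>0$, add $\delta/g_i$ to $x_i$ and subtract $\delta/g_j$ from $x_j$. This preserves $s(x)$ and raises $w(x)$, so $x$ is not optimal. Every best response therefore has the form $(1,\dots,1,q,0,\dots,0)$. Such a vector is determined by $s(x)=\mathsf{rev}(d)/d$, so the best response is unique.

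**The remaining assumption.** Assumption 3.1 cannot simply be dropped. Take $N=1$, $V_1=\rho=1/2$, $\gamma=1$ and prices $(0.9,0.8,0.7,0.6,0.5,0.1)$. A best-responding buyer produces the revenues $(0,0,0,0,0.5,0.1)$ without noise. Algorithm 1 meets two ties at zero, never tests $0.5$, and commits to $0.1$. Its regret is linear in $T$.

**Dependence on the instance.** As in GJLM, how large $T$ must be depends on the instance, in particular on $G$. We make no claim that (7) holds uniformly over price grids that become finer with $T$.

## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

Let $x$ be a best response, so that $w(x)=U(d)$. Feasibility and $s(x)\le1$ give $d\,s(x)\le\min\{d,\rho,U(d)/\gamma\}$. If this inequality were strict, some $x_n$ would be below $1$ and both spend constraints in (3) would be slack. A small increase of $x_n$ would then keep $x$ feasible and raise $w(x)$, contradicting optimality. ∎

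### A.2. Proof of Proposition 3.2

Given decisions $z$, put $x_n=\frac1T\sum_t\mathbb E[z_t\mid v_t=V_n]$. Then

$$\sum_t\mathbb E[z_t]=T\,s(x),\qquad\sum_t\mathbb E[v_tz_t]=T\,w(x).$$

Thus $z$ is feasible for (1) exactly when $x$ is feasible for (3), and the objectives differ by the factor $T$. Every $x\in[0,1]^N$ arises in this way, by taking $z_t=x_n$ whenever $v_t=V_n$. An optimal $z$ therefore gives a best response $x$, and its revenue is $T\,d\,s(x)=T\,\mathsf{rev}(d)$. ∎

### A.3. Proof of Theorem 3.3

A vector that is feasible for (3) at one price is feasible at every lower price, so $U$ is nonincreasing. Also $U>0$ on $\mathcal D$, because Assumption 3.1 makes $(\rho,0,\dots,0)$ feasible.

*Parts 1 and 2.* By (4), a non-binding price $d$ satisfies $\mathsf{rev}(d)=d<\rho$. This gives part 1. If $a$ is budget binding, then $b>a\ge\mathsf{rev}(a)=\rho$, so $b$ is not non-binding. This gives part 2.

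*Part 3.* If $a$ is ROI binding, then

$$\mathsf{rev}(b)\le U(b)/\gamma\le U(a)/\gamma=\mathsf{rev}(a).$$

Suppose equality holds throughout. A best response $x$ to $b$ is feasible at $a$ and has value $U(b)=U(a)$, so it is also a best response to $a$. By Lemma 3.1,

$$a\,s(x)=\mathsf{rev}(a)=\mathsf{rev}(b)=b\,s(x).$$

This forces $x=0$, contradicting $U(b)>0$. Hence $\mathsf{rev}(b)<\mathsf{rev}(a)\le\min\{b,\rho\}$, and (4) gives $\mathsf{rev}(b)=U(b)/\gamma$. ∎

### A.4. Proof of Corollary 3.4

(i) Here $\mathsf{rev}(b)\le\mathsf{rev}(a)\le a<b$, so (4) gives $\mathsf{rev}(b)=\min\{\rho,U(b)/\gamma\}$. Since $U$ is nonincreasing, this is at least $\mathsf{rev}(d)$ for every $d\ge b$.

(ii) By Theorem 3.3(3), $a$ is not ROI binding, so (4) gives $\mathsf{rev}(a)=\min\{a,\rho\}$. This is at least $\mathsf{rev}(d)$ for every $d\le a$. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 4.1

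Write $r_m=\mathsf{rev}(D_m)$ and $r^*=\max_m r_m$. By (4), $r^*\le\rho$.

**Step 1: Counting episodes.** The quantity $R-L+1$ starts at $M$. Each iteration replaces it by $R-k$ or $k-L$, and both are at most $(R-L+1)/2$. The loop runs only while this quantity is at least $2$, so there are at most $\lfloor\log_2M\rfloor$ iterations and at most $2H$ tests. Since $2HE<T$, the search ends before the horizon. Let $\mathcal G$ be the event that (5) holds in every episode. A union bound gives $\mathbb P(\mathcal G^c)\le(2H+1)/T$.

**Step 2: On $\mathcal G$, the search finds an optimal price.** Every record satisfies $|\hat r_m-r_m|\le\phi(E)/E<G/2$. So $\hat r_i\le\hat r_j$ implies $r_i-r_j<G$, and hence $r_i\le r_j$. In particular, each assignment to $m^*$ selects a candidate whose true revenue is at least that of the other candidate. We claim that after initialization and after each iteration,

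$$r_m\le r_{m^*}\quad\text{for every } m\in[M] \text{ outside the interval } (L,R]. \tag{8}$$

Initially (8) concerns only $m=1$, which is a candidate for $m^*$. Since $r_{m^*}$ never decreases, it remains to check the indices that an iteration removes from $(L,R]$. Apply Corollary 3.4 with $a=D_{k+1}$ and $b=D_k$.

- If $\hat r_k<\hat r_{k+1}$, then $r_k\le r_{k+1}$, and part (i) gives $r_m\le r_{k+1}$ for all $m\le k+1$. Only such indices are removed, and the update ensures $r_{m^*}\ge r_{k+1}$.
- Otherwise $r_{k+1}\le r_k$, and part (ii) gives $r_m\le r_k$ for all $m\ge k$. Only such indices are removed, and the update ensures $r_{m^*}\ge r_k$.

This proves (8). When the loop stops, $(L,R]$ is empty, so $r_{m^*}=r^*$.

**Step 3: Adding the losses.** By Proposition 3.2, the regret is the expectation of $\sum_t(r^*-d_tz_t)$, and each term is at most $\rho$. On $\mathcal G$, exploration contributes at most $2HE\rho$, and exploitation contributes at most $\phi(T)$ by Step 2 and (5). Off $\mathcal G$, the sum is at most $\rho T$. Therefore

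$$\mathrm{Reg}_{\rm sell}\le2HE\rho+\phi(T)+\rho T\cdot\frac{2H+1}{T},$$

which is (6).

Finally, let $E=\lceil T^{1-\xi+\epsilon}\rceil$. Then $E=o(T)$ and $\phi(E)/E\le\phi(T)/E=O(T^{-\epsilon})$, so both conditions for (6) hold when $T$ is large. Since $\rho<1$ and $T^{1-\xi+\epsilon}\to\infty$, we also have $\rho(2HE+2H+1)\le2H\,T^{1-\xi+\epsilon}$ for large $T$. This proves (7). ∎
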